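# Learning Shared Embeddings from Unpaired Samples: Exact Minimax Rates for Generative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately knowledge can be transferred between two generative tasks whose shared latent variable is never observed. The source and target are images of a $d$-dimensional latent variable, with an $\alpha$-smooth density, under unknown $r$-smooth decoders. Only two independent, unpaired samples are available. For a typical latent density and $r>\alpha+1$, we find the minimax rate for recovering the correspondence between the tasks. The rate is exact, including its logarithmic factor, at every ratio of the sample sizes. It has three regimes. In one of them it depends on the product of the sample sizes, and the optimal procedure aligns the samples at a scale too fine to estimate either density. The rate is unchanged if the target reweights the latent law by an unknown smooth function, or if the tasks lie on unknown manifolds in different spaces. We also find the minimax generation error in total variation and Kullback–Leibler divergence. Without latent codes, transfer can improve its order if and only if $r>\alpha+1$.

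## 1. Introduction

A latent generative model is often adapted to a new domain by freezing its latent generator and fitting a new decoder. Tian and Shen (2024) formalize this practice through a shared embedding condition (SEC), under which $X_s=g_s(U)$ and $X_t=g_t(U)$ for a common latent vector $U$. They bound the target Wasserstein error by $n_t^{-r/(2r+d)}$, up to logarithms, plus a source error. Their unconditional theory requires each target observation to come with its latent code, expressed in the coordinates of the source. Such codes are rarely available. In their digit experiment, the codes are produced by training two autoencoders with a distribution-matching penalty. This leaves two questions. How accurately can the shared embedding be learned from unpaired samples? How much of the benefit of transfer remains when it has to be learned?

The first question also underlies unpaired translation (Zhu et al., 2017; Liu et al., 2017). Matching distributions does not by itself determine the correspondence, because a distribution has many measure-preserving transformations (Moriakov et al., 2020). Positive results use linear maps (Gulrajani and Hashimoto, 2022), auxiliary labels (Shrestha and Fu, 2024), or a paired anchor (Shrestha et al., 2026). Minimax rates are known when the map is assumed to be an optimal transport map (Hütter and Rigollet, 2021).

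Closest to our viewpoint are the simplicity hypothesis of Galanti et al. (2018) and the theory of Goldwasser et al. (2023). The latter use a smoothed analysis to show that a sufficiently complex random language determines a simple translator. They consider finite languages, finite families of translators, and oracle access to a prior on the target. We adopt their principle in a continuous, nonparametric, two-sample problem. We also borrow the idea that fine texture reveals a deformation, which appears in patch-based image registration (Lucas and Kanade, 1981) and in the study of deformed random fields (Clerc and Mallat, 2003; Anderes and Stein, 2008).

On the second question, later work on generative transfer treats conditional models, where the argument of the shared embedding is observed (Cheng et al., 2025; Huang and Huang, 2026), or linear latent structure (Yang et al., 2024; Yu and Yu, 2026). To our knowledge, neither question has a minimax answer for nonparametric decoders of an unobserved latent variable. Our contributions are the following.

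**1). The exact rate of alignment.** Theorem 1 gives matching upper and lower bounds for estimating $g_t\circ g_s^{-1}$ without pairs, labels or knowledge of the latent density. The lower bound holds under the exact SEC. The upper bound allows the two latent laws to differ, and Theorem 3 extends the result to unknown manifolds.

**2). An optimal estimator and a lower-bound method.** The estimator in Theorem 2 matches small patches of the two samples at a single frequency. The lower bound compares two mixtures that are random at infinitely many scales, through a recursion based on log-concavity of the posterior.

**3). The exact value of transfer for generation.** Theorem 4 gives the minimax generation error. It yields a necessary and sufficient condition for transfer to improve on every non-transfer method.

Section 2 sets out the model. Sections 3 and 4 treat alignment and generation. Section 5 explains the proof strategy, and Section 6 concludes. All proofs are in the Appendix.

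## 2. Knowledge transfer without latent codes

### 2.1 Shared embedding

The latent space is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with flat distance $|u-u'|$. For $a>0$, the norm $\|f\|_{C^a}$ is the maximum of the sup-norms of the partial derivatives of order less than $a$ and the $(a-\lceil a\rceil+1)$-Hölder seminorms of those of order $\lceil a\rceil-1$. It is taken componentwise. We write
$$G^*f=(f\circ G)\,|\det DG|.$$
Thus, if $U$ has density $f$, then $g(U)$ has density $(g^{-1})^*f$.

Fix $r>1$, $\alpha>0$ and $B,B_u\ge2$. Let $\mathcal G$ be the class of diffeomorphisms $g$ of $\mathbb T$ with $\|Dg\|_{C^{r-1}}\le B$ and $\|D(g^{-1})\|_{C^{r-1}}\le B$. Let $\mathcal P$ be the class of densities $\rho\ge1/B_u$ with $\|\rho\|_{C^\alpha}\le B_u$.

**Assumption 1 (Unpaired samples).** We observe only $X_j^i=g_j(U_j^i)$, for $1\le i\le n_j$ and $j\in\{s,t\}$. All the $U_j^i$ are independent, with density $\rho$ for $j=s$ and $w\rho$ for $j=t$.

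**Assumption 2 (Decoders and latent shift).** The decoders $g_s,g_t$ belong to $\mathcal G$. The weight satisfies $w\ge1/B$, $\|w\|_{C^{r-1}}\le B$ and $\int w\rho=1$.

The SEC of Tian and Shen corresponds to $w\equiv1$. Denote the density of $X_j$ by $p_j$. Latent coordinates are arbitrary, so the object to be learned is the *alignment*
$$T=g_t\circ g_s^{-1}.$$
It sends a source point to the target point with the same code. Given a source decoder $g_s$, the target decoder is $T\circ g_s$.

### 2.2 Typical latent densities

No procedure recovers $T$ for every $\rho\in\mathcal P$, since translations preserve the uniform density. We therefore use a smoothed analysis (Spielman and Teng, 2004), in which an arbitrary density receives a small random perturbation of the same smoothness. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_\infty=1$, and put $\psi_{lk}(u)=\psi(2^lu-k)$.

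**Assumption 3 (Latent density).** The index $\alpha$ is not an integer, and
$$\rho=\rho_0+\eta\sum_{l\ge0}2^{-l\alpha}\sum_{k\in\{0,\dots,2^l-1\}^d}\xi_{lk}\psi_{lk}.\tag{1}$$
Here $\rho_0\in\mathcal P$, the constant $0<\eta\le(1-2^{-\alpha})/(2B_u)$ is fixed, and the $\xi_{lk}$ are independent standard normal variables conditioned to lie in $[-1,1]$.

Every realization is a density with $|\rho-\rho_0|\le1/(2B_u)$ and $\|\rho-\rho_0\|_{C^\alpha}\le C\eta$. The alignment risk is
$$\mathcal R(n_s,n_t)=\inf_{\hat T}\ \sup_{\rho_0\in\mathcal P}\ \mathrm E_\xi\ \sup_{g_s,g_t,w}\ \mathrm E\,\|\hat T-T\|_\infty ,\tag{2}$$
where estimators may be randomized. The estimator sees neither $\rho_0$ nor $\xi$. The decoders and the weight are chosen adversarially after $\xi$ is drawn.

Constants $c,C>0$ may depend on $d,r,\alpha,B,B_u,\eta,\psi$, but not on the sample sizes. We write $\mathrm{TV}$ for total variation and $\mathcal K$ for Kullback–Leibler divergence. Table 1 lists the main results.

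**Table 1.** Summary of results.

| Task | Latent density | Data space | Metric | Theorem |
|---|---|---|---|---|
| Alignment | Assumption 3 | $\mathbb T$ | Sup-norm | 1, 2 |
| Alignment | Assumption 3 | Unknown manifolds | Sup-norm | 3 |
| Generation | Any member of $\mathcal P$ | $\mathbb T$ | TV, KL | 4 |

## 3. Alignment accuracy

### 3.1 The minimax rate

Let $r>\alpha+1$. Put $m=\min(n_s,n_t)$, $n=\max(n_s,n_t)$, $\bar m=m/\log m$, and
$$\kappa=\min\Big\{\alpha,\frac{r-1}{r-\alpha}\Big\},\qquad \lambda=\frac{r+\alpha-1+d/2}{r-\alpha}.$$
Define $\varepsilon=\max(\varepsilon_1,\varepsilon_2,\varepsilon_3)$, where
$$\varepsilon_1=\bar m^{-\frac r{2r\kappa+d}},\qquad \varepsilon_2=\Big(\bar m\,n^{\frac{2(1-\alpha)_+}{2\alpha+d}}\Big)^{-\frac r{2r+d}},\qquad \varepsilon_3=(\bar m\,n)^{-\frac r{2r\lambda+d}}.\tag{3}$$

**Theorem 1 (Minimax alignment error).** *Under Assumptions 1–3 with $r>\alpha+1$, there is a constant $m_0$ such that, whenever $m\ge m_0$,*
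$$c\,\varepsilon\le\mathcal R(n_s,n_t)\le C\,\varepsilon .$$
*The lower bound already holds when $\rho_0\equiv1$, $w\equiv1$, and the decoder of the larger sample is the identity.*

The condition on $r$ is needed.

**Proposition 1.** *Let $\alpha$ be a non-integer and let $\rho\in C^\alpha$ be any positive density. If $1<r<\alpha+1$, some $\phi\in\mathcal G$ other than the identity preserves $\rho$. Hence $T$ is not identifiable, even when $\rho$ is known. The same holds for $r=\alpha+1$ when $B$ is large enough, depending on $\rho$.*

**Three regimes.** Suppose the source sample is the larger one. The term $\varepsilon_1$ is the error that remains after unlimited pre-training. The term $\varepsilon_2$ matters only for $\alpha<1$. It dominates when accuracy is limited by the finest scale that the source sample resolves.

When $\varepsilon_3$ dominates, the informative frequencies exceed $n^{1/(2\alpha+d)}$. At such frequencies, the local coefficients of both densities are below their noise levels, but the two sets of empirical coefficients remain correlated. For $n_s=n_t$, this regime occurs when $d\alpha>2r(r-\alpha-1)$.

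For example, let $(d,\alpha,r)=(8,\frac12,2)$ and $n_s=n_t^a$. Up to logarithms, the risk is
$$n_t^{-3(1+a)/34}\ \ \big(1\le a\le\tfrac98\big),\qquad n_t^{-(9+a)/54}\ \ \big(\tfrac98\le a\le\tfrac95\big),\qquad n_t^{-1/5}\ \ \big(a\ge\tfrac95\big).$$

**Comparison with Tian and Shen (2024).** With observed codes, their bound for the target decoder has the regression order $n_t^{-r/(2r+d)}$. For $\alpha<1$ and a sufficiently large source sample, Theorem 1 gives the smaller error $(n_t/\log n_t)^{-r/(2r\alpha+d)}$ with no codes at all. Exact codes would still help, since interpolation would then give $(n_t/\log n_t)^{-r/d}$.

**Transfer of conditioning.** Suppose a label or prompt $Z$ is recorded only in the source, and the law of $U$ given $Z$ is shared. Applying $\hat T$ to draws from $P_{X_s|Z=z}$ approximates $P_{X_t|Z=z}$ to within $\|\hat T-T\|_\infty$ in every Wasserstein distance, simultaneously for all $z$.

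### 3.2 Alignment via patch matching

We describe the estimator for $n_t\le n_s$.

**Scales.** Put $h=\varepsilon^{1/r}$, $\underline N=\varepsilon^{-1/(r-\alpha)}$, and
$$N_\star=\begin{cases}\underline N,&\alpha>1,\\ \max\{\underline N,\ \min(1/\varepsilon,\ n^{1/(2\alpha+d)})\},&\alpha<1.\end{cases}$$
For a large constant $M$, let $N$ be the largest power of two not exceeding $\min\{N_\star,1/(2M\varepsilon)\}$.

**Charts.** Let $\mathbb B_h=\{z\in\mathbb R^d:|z|\le h\}$ and $B'\ge2$. A *$B'$-chart* is a pair $\Gamma=(G,\Omega)$, with $G:\mathbb B_h\to\mathbb T$ and $\Omega:\mathbb B_h\to[1/B',\infty)$, such that
$$\|DG\|_{C^{r-1}}\le B',\qquad \|DG(0)^{-1}\|_{\rm op}\le B',\qquad \|\Omega\|_{C^{r-1}}\le B' .$$
For small $h$, the map $G$ is bi-Lipschitz onto its image, with constants that do not depend on $h$.

Let $\mathcal N(B')$ consist of the polynomial pairs $(G,\Omega)$ of degrees less than $r$ and $r-1$, respectively, whose coefficients lie in $\varepsilon\mathbb Z\cap[-2B',2B']$ and which satisfy $\|DG(0)^{-1}\|_{\rm op}\le2B'$ and $\Omega(0)\ge1/(2B')$. Here $G$ is read modulo $\mathbb Z^d$. These pairs are charts with a larger constant, and $|\mathcal N(B')|\le\varepsilon^{-C}$. By Taylor's theorem, every $B'$-chart has an approximation $(G',\Omega')\in\mathcal N(B')$ with
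$$\|G-G'\|_\infty\le C\varepsilon,\qquad\|\Omega-\Omega'\|_\infty\le C\varepsilon/h.\tag{4}$$

**Filters.** Given constants $R$ and $L$, fix a smooth function $\zeta$ that is positive on $\{|x|<R\}$ and zero elsewhere. The filters are the functions $\chi=\partial^a(x^b\zeta)$ with multi-indices $|a|=\lceil2r+\alpha\rceil$ and $|b|\le L$. Each filter annihilates all polynomials of degree less than $2r+\alpha$.

A *window* is a ball of radius $R/N$ centered at a point $z_0\in(3R/N)\mathbb Z^d\cap\mathbb B_{h/2}$. There are $K\asymp(Nh)^d$ windows, and they are disjoint. For $v=(z_0,\chi)$, put $\chi_v(z)=N^d\chi(N(z-z_0))$.

**Estimator.** Retain an independent Poisson$(n/4)$ number of points from each half of the source sample, giving $\Pi_1$ and $\Pi_2$. Retain a Poisson$(m/4)$ number of target points, giving $\Pi_0$. If a count exceeds the data available, return the identity.

For $y$ in an $\varepsilon$-grid of $\mathbb T$ and $\Gamma\in\mathcal N(B_1)$, define
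$$\hat a_{v,i}(\Gamma)=\frac4n\sum_{x\in\Pi_i\cap G(\mathbb B_h)}(\chi_v\Omega)(G^{-1}(x)),\qquad \hat b_v=\frac4m\sum_{x\in\Pi_0}\chi_v(x-y),$$
$$\mathcal L_y(\Gamma)=\sum_v\{\hat a_{v,1}(\Gamma)-\hat b_v\}\{\hat a_{v,2}(\Gamma)-\hat b_v\}.\tag{5}$$
Let $(\hat G_y,\hat\Omega_y)$ minimize $\mathcal L_y$. Then $\hat G_y(0)$ estimates $T^{-1}(y)$, and we define $\hat T(x)$ as a grid point $y$ minimizing $|\hat G_y(0)-x|$.

If $n_s<n_t$, exchange the tasks. The procedure then estimates $T$ itself on the grid, and we extend it by nearest neighbors.

**Theorem 2 (Error of patch matching).** *Under the conditions of Theorem 1, the constants $B_1,R,L,M$ can be chosen so that the following holds for $m\ge m_0$ and every $\rho_0\in\mathcal P$. With probability at least $1-\exp(-m^c)$ over $\xi$,*
$$\sup_{g_s,g_t,w}P\big(\|\hat T-T\|_\infty>C\varepsilon\big)\le m^{-r}.$$

The procedure needs no initialization. It evaluates (5) only $m^{O(1)}$ times, although the exponent is large.

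### 3.3 Tasks in different spaces

The SEC allows the two tasks to have different dimensions. For $D_j\ge d+1$, let $\mathcal E_j$ be the class of maps $g:\mathbb T\to\mathbb R^{D_j}$ with $\|g\|_{C^r}\le B$ and $|g(u)-g(u')|\ge|u-u'|/B$.

**Theorem 3 (Unknown manifolds).** *Replace $g_j\in\mathcal G$ by $g_j\in\mathcal E_j$, with $B$ sufficiently large, and use the loss $\sup_u|\hat T(g_s(u))-g_t(u)|$. Then Theorem 1 continues to give the order of the risk (2), with constants that also depend on $D_s$ and $D_t$.*

## 4. Generation accuracy

We now return to decoders in $\mathcal G$ and estimate the target density. No random perturbation is needed here.

**Theorem 4 (Minimax generation error).** *Let $r>1$, $\alpha>0$ and $\beta=\min(r-1,r\alpha)$. Under Assumptions 1–2, for all $n_s\ge0$ and $n_t\ge1$,*
$$\inf_{\hat p}\sup_{\rho\in\mathcal P,\,g_s,g_t,w}\mathrm E\,\mathrm{TV}(p_t,\hat p)\ \asymp\ (n_s+n_t)^{-\frac\alpha{2\alpha+d}}+n_t^{-\frac\beta{2\beta+d}}.$$
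*The same rate holds for $\mathcal K^{1/2}(p_t,\hat p)$. Both rates are unchanged under the restriction $w\equiv1$.*

**Transfer versus non-transfer generation.** Setting $n_s=0$ gives the non-transfer rate. If $r\le\alpha+1$, then $\beta\le\alpha$, and no amount of source data changes the order of the error. If $r>\alpha+1$, then $\beta>\alpha$. In that case, as $n_t\to\infty$, the ratio of the transfer risk to the non-transfer risk tends to zero exactly when $n_s/n_t\to\infty$.

**The role of latent roughness.** The exponent $r-1$ is the cost of the unknown Jacobian. The exponent $r\alpha$ is the cost of placing the rough features of the latent density correctly. These are the same features that make the alignment easier to detect.

## 5. Core proof strategy

Throughout this section, the conditions of Theorem 1 hold and $m$ is sufficiently large. The proof has three parts.

**Locating the informative frequency.** An $r$-smooth decoder can move a patch of radius $h$ by a distance of order $\varepsilon$ while preserving the part of $\rho$ below frequency $\underline N$. At a frequency $N\ge\underline N$, the information about this movement, in units of $\log m$, is
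$$\mathcal I(N)=\bar m\,h^d\,\min(1,\varepsilon N)^2\,N^{-2\alpha}\min(1,nN^{-2\alpha-d}).$$
The last factor accounts for the latent density being unknown. The rate (3) makes the largest such value equal to one.

**Lemma 1.** *Let $\gamma=\min(\alpha,|1-\alpha|,1)$. Then $\underline N\le N_\star\le1/\varepsilon$, and*
$$\mathcal I(N)\le\min(N/N_\star,N_\star/N)^{2\gamma}\quad(N\ge\underline N),\qquad \mathcal I(N)\ge(N/N_\star)^{2(1-\alpha)_+}\quad(N\le N_\star).$$

**Recognizing a patch from its filtered values.** For charts $\Gamma=(G,\Omega)$ and $\Gamma'=(G',\Omega')$, define
$$F_v(\Gamma)=\int\chi_v\,\Omega\,G^*\rho,\qquad \theta(\Gamma,\Gamma')=\min\{1,\ N\|G-G'\|_\infty+\|\Omega-\Omega'\|_\infty\}.$$
The next result shows that $F=(F_v)_v$, suitably scaled, is bi-Lipschitz for the metric $\theta$, up to an error of order $N\varepsilon$.

**Proposition 2.** *Let $N\in[\underline N/2,1/\varepsilon]$ be a power of two, and fix $B'$.*

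*(a) For any fixed $R,L$, every $\xi$, every $v$ and all $B'$-charts,*
$$|F_v(\Gamma)-F_v(\Gamma')|\le CN^{-\alpha}\{\theta(\Gamma,\Gamma')+N\varepsilon\}.$$

*(b) There are constants $R,L$ such that, with probability at least $1-\exp(-m^c)$ over $\xi$, all $B'$-charts satisfy*
$$\|F(\Gamma)-F(\Gamma')\|_2\ge\sqrt K\,N^{-\alpha}\{c\,\theta(\Gamma,\Gamma')-CN\varepsilon\}.$$
*The constants do not depend on $N$ or $\rho_0$.*

**Comparing mixtures with infinitely many scales.** A lower bound that reveals $\rho$ to the estimator cannot capture $\varepsilon_2$ or $\varepsilon_3$. We must instead average over all the fine levels in (1), and a deformation mixes these levels. We reveal them one at a time and bound the resulting divergences in terms of each other.

**Proposition 3.** *Let $\rho_0\equiv1$, $u_0\in\mathbb T$, and let $\delta>0$ be sufficiently small. There is a map $\phi\in\mathcal G$, depending on $\xi$, that is the identity outside $u_0+\mathbb B_h$ and satisfies $|\phi^{\pm1}(u_0)-u_0|\ge\delta\varepsilon/2$, such that*
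$$\mathcal K\Big(\mathrm E_\xi\big[\rho^{\otimes n}\otimes(\phi^*\rho)^{\otimes m}\big],\ \mathrm E_\xi\big[\rho^{\otimes n}\otimes\rho^{\otimes m}\big]\Big)\le C\delta^\gamma\log m .$$
*The constant $C$ does not depend on $\delta$.*

## 6. Conclusion

For a typical latent density, the latent codes assumed in the shared embedding framework can be replaced by unpaired data once the decoders are more than one derivative smoother than that density. We have found the exact statistical cost of this replacement, both for alignment and for generation. The analysis assumes injective, noiseless decoders of a torus and known smoothness indices. Adapting to these indices, and deciding whether trained diffusion or flow models attain the rates, are left open.

## Appendix A. Proofs

In Sections A.1 and A.2, $m$ is sufficiently large. By (3) and $r>\alpha+1$,
$$m^{-r/d}\le\varepsilon\le m^{-c},\qquad \underline Nh\ge m^c,\qquad \underline N\varepsilon\le m^{-c}.\tag{6}$$
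Section A.4 states the cited auxiliary results.

### A.1 Proofs for Section 5

**Proof of Lemma 1.** Put $N_n=n^{1/(2\alpha+d)}$ and
$$I_1=\bar m\varepsilon^{2\kappa+d/r},\qquad I_2=\bar mN_n^{2(1-\alpha)_+}\varepsilon^{2+d/r},\qquad I_3=\bar mn\varepsilon^{2\lambda+d/r}.$$
Each $I_i$ is a positive power of $\varepsilon/\varepsilon_i$, so $\min_iI_i=1$. Since $r-1-\alpha(r-\alpha)=(1-\alpha)(r-1-\alpha)$, we have $\kappa=\alpha$ for $\alpha<1$, and $\kappa=(r-1)/(r-\alpha)>1$ for $\alpha>1$.

As a function of $\log N$, the function $\log\mathcal I$ is concave and piecewise linear. Its slopes belong to
$$\{2-2\alpha,\ -2\alpha,\ 2-4\alpha-d,\ -4\alpha-d\}.$$
Since $d\ge2$, all of these have absolute value at least $2\gamma$. A slope is positive only if $\alpha<1$ and $N<\min(1/\varepsilon,N_n)$. Thus $N_\star\in[\underline N,1/\varepsilon]$ maximizes $\mathcal I$ on $[\underline N,\infty)$. Both inequalities follow once we show $\mathcal I(N_\star)=1$.

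If $\alpha>1$, substitution gives $\mathcal I(\underline N)=\min(I_1,I_3)$. This equals one because $I_2\ge I_1$.

If $\alpha<1$, then for $N\ge\underline N$,
$$\min(1,\varepsilon N)^2N^{-2\alpha}\le\varepsilon^{2\alpha},\qquad N^{2-2\alpha}\min(1,nN^{-2\alpha-d})\le N_n^{2-2\alpha},\qquad \varepsilon^2N^{2-4\alpha-d}\le\varepsilon^{2\lambda}.$$
Hence $\mathcal I(N)\le\min_iI_i=1$. Moreover, $\mathcal I(N_\star)$ equals $I_1$ if $N_n\ge1/\varepsilon$, equals $I_2$ if $\underline N\le N_n\le1/\varepsilon$, and equals $I_3$ if $N_n\le\underline N$. So it is at least one. ∎

**Proof of Proposition 2(a).** We begin with a product estimate. Let $\varphi$ be supported in a window and annihilate all polynomials of degree less than $a+b$. If $f$ and $V$ are bounded in $C^a$ and $C^b$, respectively, then
$$\Big|\int\varphi fV\Big|\le C\|\varphi\|_1\big(N^{-a}\|V\|_\infty+N^{-b}\big).\tag{7}$$
To see this, let $\bar f,\bar V$ be the Taylor polynomials at the center of the window, and write $fV=\bar f\bar V+(f-\bar f)V+\bar f(V-\bar V)$.

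Since $r-1>\alpha$, the function $\Omega G^*\rho$ is bounded in $C^\alpha$. Thus $|F_v|\le CN^{-\alpha}$, which settles the case $\theta=1$.

Suppose $\theta<1$. Choose lifts to $\mathbb R^d$ such that $V=G'-G$ satisfies $\|V\|_\infty\le\theta/N$. Taylor approximation and equivalence of norms on polynomials give
$$\|DV\|_\infty\le C(\|V\|_\infty+h^r)/h\le C/(Nh).$$
In particular, $\det DG$ and $\det DG'$ have the same constant sign.

By (7), replacing $\Omega'$ with $\Omega$ in $F_v(\Gamma')$ costs at most $C(N^{-\alpha}\theta+N^{1-r})$. Replacing $\Omega$ in both integrals with its Taylor polynomial $\bar\Omega$ at the center of the window costs at most $CN^{1-r}$. Put $\varphi=\chi_v\bar\Omega$ and $G_\tau=G+\tau V$. Then
$$\int\varphi\,(G'^*\rho-G^*\rho)=\pm\int_0^1\!\!\int\nabla\varphi\cdot\big\{\rho(G_\tau)\operatorname{adj}(DG_\tau)V\big\}\,dz\,d\tau .$$
For smooth $\rho,G,G'$, this follows from integration by parts and Piola's identity, which gives
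$$\partial_\tau\{\rho(G_\tau)\det DG_\tau\}=\operatorname{div}\{\rho(G_\tau)\operatorname{adj}(DG_\tau)V\}.$$
The general case follows by approximating $\rho$ uniformly and $G,G'$ in $C^1$.

The matrix $\rho(G_\tau)\operatorname{adj}(DG_\tau)$ is bounded in $C^\alpha$. Also $\|\nabla\varphi\|_1\le CN$, and $\nabla\varphi$ annihilates polynomials of degree less than $r+\alpha$. So (7) bounds the double integral by $C(N^{-\alpha}\theta+N^{1-r})$. Finally, $N\ge\underline N/2$ gives $N^{1-r}\le CN^{-\alpha}N\varepsilon$. ∎

**Proof of Proposition 2(b).** By (4) and (6), every $B'$-chart is within $\theta$-distance $CN\varepsilon$ of $\mathcal N(B')$. By part (a), it therefore suffices to prove
$$\|F(\Gamma)-F(\Gamma')\|_2\ge c\sqrt KN^{-\alpha}\theta(\Gamma,\Gamma')\tag{8}$$
for all distinct $\Gamma,\Gamma'\in\mathcal N(B')$. There are at most $m^C$ such pairs, and $K\ge m^c$. It is thus enough to prove (8) for one pair with probability at least $1-e^{-cK}$. Take $R=12B'\sqrt d$.

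*Step 1: the charts differ on many windows.* Put $\vartheta=N\|G-G'\|_\infty+\|\Omega-\Omega'\|_\infty$. If $|G(0)-G'(0)|>1/4$, call every window *good*.

Otherwise, choose the closest lifts and consider the polynomial $Q=(N(G'-G),\Omega'-\Omega)$. Equivalence of norms gives $\sup_{\mathbb B_{h/4}}|Q|\ge c\vartheta$ and $\|DQ\|_\infty\le C\vartheta/h$. Hence $|Q|\ge c\vartheta$ on a ball of radius $ch$ inside $\mathbb B_{h/2}$. Call the windows contained in this ball good. In either case, there are at least $cK$ good windows.

*Step 2: the form of the difference on a good window.* Let $z_0$ be its center, and write $N=2^l$. Choose $k$ such that $b=NG(z_0)-k\in[0,1]^d$, using a suitable lift. Put $A=DG(z_0)$, so that $\|A^{-1}\|_{\rm op}\le3B'$, and put $a_0=\Omega(z_0)|\det A|$. Define
$$f(x)=\big(\Omega\,G^*\psi_{lk}-\Omega'\,G'^*\psi_{lk}\big)(z_0+x/N),\qquad|x|\le R.$$
For $v=(z_0,\chi)$, the coefficient of $\xi_{lk}$ in $F_v(\Gamma)-F_v(\Gamma')$ is $\eta N^{-\alpha}\int\chi f$.

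Suppose $\vartheta\ge C_*$ for a large constant $C_*$. Then the image of the window under $G'$ misses the support of $\psi_{lk}$. Therefore $f(x)=a_0\psi(b+Ax)+O(1/N)$.

Suppose instead $\vartheta<C_*$. Put $e=N(G'-G)(z_0)$ and $\mu=\Omega'(z_0)/\Omega(z_0)$, so that $|e|+|1-\mu|\asymp\vartheta$. Throughout the window, the bound on $DQ$ gives
$$N(G'-G)=e+O\Big(\frac\vartheta{Nh}\Big),\qquad \frac{\Omega'|\det DG'|}{\Omega|\det DG|}=\mu+O\Big(\frac\vartheta{Nh}\Big).$$
Also $NG(z_0+x/N)-k=b+Ax+O(1/N)$. The functions
$$\psi_{e,\mu}=\frac{\psi-\mu\,\psi(\cdot+e)}{|e|+|1-\mu|},\qquad0<|e|+|1-\mu|\le C,$$
are uniformly bounded and uniformly Lipschitz. It follows that
$$\frac{f(x)}{|e|+|1-\mu|}=a_0\,\psi_{e,\mu}(b+Ax)+O\Big(\frac1{Nh}\Big).$$

*Step 3: finitely many filters detect the difference.* Let $\Psi$ be the uniform closure of the functions $\psi_{e,\mu}$. It is compact and contains $\psi$. Its additional elements have the form $a\psi-e\cdot\nabla\psi$ with $|a|+|e|=1$.

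No element of $\Psi$ vanishes identically on $[0,1]^d$. This is clear when $e=0$, so let $e\ne0$. If $\psi=\mu\psi(\cdot+e)$ on the cube and $\psi(u)\ne0$, then $\psi(u+ie)\neq0$ for all integers $i\ge0$, contradicting compact support. If $a\psi=e\cdot\nabla\psi$, integration along lines gives $\psi=0$.

The set $\{b+Ax:|x|<R\}$ contains the open ball of radius $4\sqrt d$ about $b$. Each $\varphi\in\Psi$ has compact support of volume at most two. So $\varphi$ vanishes on an open part of this ball, but not on all of it. Hence $x\mapsto a_0\varphi(b+Ax)$ is not a polynomial on $\{|x|<R\}$.

On the other hand, suppose a smooth function $f_0$ is orthogonal to every filter, for all $L$. Then $\zeta\,\partial^af_0$ is orthogonal to all polynomials whenever $|a|=\lceil2r+\alpha\rceil$. Hence $\zeta\,\partial^af_0=0$, and $f_0$ is a polynomial on $\{|x|<R\}$.

Thus each function $a_0\varphi(b+A\,\cdot)$ has a nonzero integral against some filter. The parameters $(a_0,A,b,\varphi)$ range over a compact set. One finite $L$ therefore gives a uniform positive lower bound on the largest of these integrals in absolute value. By Step 2 and $Nh\to\infty$, every good window has a filter with $|\int\chi f|\ge c\theta$.

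*Step 4: independence.* Through $G$ and $G'$, each window involves at most $C$ coefficients of level $l$. Since both maps are bi-Lipschitz, each coefficient is involved in at most $C$ windows. We can thus select $cK$ good windows that involve pairwise disjoint sets of coefficients. In each, fix the filter from Step 3.

Conditionally on all other levels, the selected differences $F_v(\Gamma)-F_v(\Gamma')$ are independent. Each has the form $a\xi_{lk}+Y$, where $|a|\ge cN^{-\alpha}\theta$ and $Y$ is independent of $\xi_{lk}$. The density of $\xi_{lk}$ is at most one, so $P(|a\xi_{lk}+Y|\ge|a|/4)\ge1/2$. By Hoeffding's inequality, at least a quarter of these events occur with probability at least $1-e^{-cK}$. This proves (8). ∎

**Proof of Proposition 3.**

*Step 1: a deformation that preserves the coarse levels.* Let $l_0=\lfloor\log_2\underline N\rfloor$, and let $\bar\rho$ be (1) truncated at level $l_0$. Then
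$$3/4\le\bar\rho\le5/4,\qquad\|\bar\rho\|_{C^r}\le C\underline N^{r-\alpha}=C/\varepsilon,\qquad\|\nabla\bar\rho\|_\infty\le C\underline N.$$
Since $d\ge2$, there is a smooth divergence-free field $Z_0$, supported in the unit ball, with $|Z_0(0)|=1$. Let $\phi$ be the time-one flow of
$$Z(u)=\delta\varepsilon\,Z_0\big((u-u_0)/h\big)/\bar\rho(u).$$
Because $\operatorname{div}(\bar\rho Z)=0$, we have $\phi^*\bar\rho=\bar\rho$.

We use the standard Hölder estimates $\|1/\bar\rho\|_{C^r}\le C\|\bar\rho\|_{C^r}$ and $\|fg\|_{C^r}\le C(\|f\|_{C^r}\|g\|_\infty+\|f\|_\infty\|g\|_{C^r})$. They give $\|Z\|_{C^r}\le C\delta$. Also $\|Z\|_\infty\le C\delta\varepsilon$ and $\|DZ\|_\infty\le C\delta\varepsilon\underline N$. Gronwall's inequality yields
$$\|\phi^{\pm1}-\mathrm{id}\|_{C^r}\le C\delta,\qquad\|\phi-\mathrm{id}\|_\infty\le C\delta\varepsilon,\qquad\|\det D\phi-1\|_\infty\le C\delta\varepsilon\underline N .$$
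Thus $\phi\in\mathcal G$ for small $\delta$. Along the trajectory through $u_0$, for times in $[-1,1]$, the field equals $Z(u_0)+o(\delta\varepsilon)$ by (6). Hence $|\phi^{\pm1}(u_0)-u_0|\ge\delta\varepsilon/2$.

For $l>l_0$, put
$$\sigma_l=2^{-l(\alpha+d/2)},\qquad b_l=h^{d/2}\,2^{-l\alpha}\min(1,\delta\varepsilon2^l).$$
The function $\phi^*\psi_{lk}-\psi_{lk}$ is bounded by $C\min(1,\delta\varepsilon2^l)$, and its support has volume at most $C2^{-ld}$. For fixed $l$, at most two of these functions are nonzero at any point, and all but $C(h2^l)^d$ vanish identically. Consequently, any random coefficients $y_k$ satisfy
$$\mathrm E\Big\|2^{-l\alpha}\sum_ky_k(\phi^*\psi_{lk}-\psi_{lk})\Big\|_2^2\le Cb_l^2\max_k\mathrm Ey_k^2.\tag{9}$$

*Step 2: the chain rule.* Consider two joint laws of $(\xi,X_1,\dots,X_n,Y_1,\dots,Y_m)$. Under both, $\xi$ has its prior law, the observations are conditionally independent, and $X_i\sim\rho$. Under $P_0$, $Y_i\sim\rho$. Under $P_1$, $Y_i\sim\phi^*\rho$.

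For $J\ge l_0$, let $x_J^2$ be the divergence $\mathcal K(P_1,P_0)$ restricted to the data and the levels $\xi_{\le J}$. It is nondecreasing in $J$ and at most $Cm$. The divergence in the proposition is at most $x_{l_0}^2$.

For $0\le i<m$, let $\mathcal F$ be generated by $\xi_{\le J}$, all the $X$'s, and $Y_1,\dots,Y_i$. For $a\in\{0,1\}$, put $\hat\xi^a=\mathrm E_a[\xi\mid\mathcal F]$ and $\hat\rho^a=\mathrm E_a[\rho\mid\mathcal F]$. The two laws agree on $\mathcal F$ when $i=0$.

Since $\phi$ depends only on $\xi_{\le l_0}$, the conditional density of $Y_{i+1}$ is $\phi^*\hat\rho^1$ under $P_1$. Under $P_0$ it is $\hat\rho^0\ge3/4$. Write $[f]=(\mathrm E_1\|f\|_2^2)^{1/2}$. The chain rule and the bound of $\mathcal K$ by the chi-squared divergence give
$$x_J\le C\sqrt m\,\max_i\big\{[\phi^*\hat\rho^1-\hat\rho^1]+[\hat\rho^1-\hat\rho^0]\big\}.\tag{10}$$

*Step 3: fine coefficients have small posterior means.* Let $l>J$, and condition on all coefficients other than $\xi_{lk}$. Then $\phi$ is known, and under $P_1$ the data are equivalent to $n+m$ draws from $\rho$. Changing $\xi_{lk}$ changes their law by a divergence of at most $Cn\sigma_l^2$. By convexity, the conditional mutual information between $\xi_{lk}$ and the data has the same bound.

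The prior mean of $\xi_{lk}$ is zero, and $|\xi_{lk}|\le1$. Pinsker's inequality, followed by Jensen's inequality to pass to $\mathcal F$, gives
$$\mathrm E_1(\hat\xi^1_{lk})^2\le C\min(1,n\sigma_l^2).$$
By $\phi^*\bar\rho=\bar\rho$, (9) and the triangle inequality,
$$[\phi^*\hat\rho^1-\hat\rho^1]\le C\sum_{l_0<l\le J}b_l+C\sum_{l>J}b_l\min(1,\sqrt n\sigma_l).\tag{11}$$

*Step 4: the two posterior means are close.* Under $P_0$, the likelihood is a product of positive affine functions of $\xi$, so it is log-concave. Fix $l>J$, and integrate out the unrevealed levels other than $l$. This preserves log-concavity: apply Lemma 3(a) to finite truncations of (1), then pass to the limit.

Hence the $P_0$-posterior of the vector $\xi_l$ given $\mathcal F$ has density $e^{-|x|^2/2}$ times a log-concave function. By Lemma 3(b) and the chain rule,
$$\mathrm E_1|\hat\xi_l^1-\hat\xi_l^0|^2\le2\,\mathrm E_1\mathcal K\big(P_1(\xi_l\in\cdot\mid\mathcal F),P_0(\xi_l\in\cdot\mid\mathcal F)\big)\le2x_l^2 .$$
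The last inequality holds because $\mathcal F$ and $\xi_l$ are determined by the data and $\xi_{\le l}$. The $\psi_{lk}$ at one level have disjoint supports, so
$$[\hat\rho^1-\hat\rho^0]\le C\sum_{l>J}\sigma_lx_l.\tag{12}$$

*Step 5: solving the recursion.* By (10)–(12), there is $C_1\ge1$, independent of $\delta$, such that
$$x_J\le C_1\sqrt m\Big\{\sum_{l_0<l\le J}b_l+\sum_{l>J}b_l\min(1,\sqrt n\sigma_l)+\sum_{l>J}\sigma_lx_l\Big\}.$$
Put $\mu_l=4C_1\sqrt n\sigma_l$, and note that $\mu_{l+1}\le\mu_l/2$. Let $J_*$ be the least $J\ge l_0$ with $\mu_{J+1}\le1$. Define the finite sums
$$W=\sum_{l>l_0}b_l\min(1,\mu_l),\qquad\Sigma=\sum_{l>J_*}\mu_lx_l .$$
Since $m\le n$, every $J\ge J_*$ satisfies
$$x_J\le C_1\sqrt m\Big(W+\sum_{l_0<l\le J}b_l\Big)+\Sigma/4.\tag{13}$$
Multiply (13) by $\mu_J$ and sum over $J>J_*$. We have $\sum_{J>J_*}\mu_J\le2$ and $\sum_{J>J_*,\,J\ge l}\mu_J\le2\min(1,\mu_l)$. Therefore $\Sigma\le4C_1\sqrt mW+\Sigma/2$, that is, $\Sigma\le8C_1\sqrt mW$. Since $\mu_l>1$ for $l_0<l\le J_*$, (13) now gives
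$$x_{l_0}\le x_{J_*}\le4C_1\sqrt m\,W .$$

Finally, put $y_l=2^l/N_\star$, so that $y_l\ge\varepsilon2^l$. By the definition of $\mathcal I$ and Lemma 1,
$$\sqrt{\bar m}\,W\le C\sum_{l>l_0}\mathcal I(2^l)^{1/2}\min\{1,\delta\max(1,y_l)\}\le C\sum_l\min(y_l,1/y_l)^\gamma\{\delta\max(1,y_l)\}^{\gamma/2}\le C\delta^{\gamma/2}.$$
Thus $x_{l_0}^2\le C\delta^\gamma\log m$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 2.** Write the latent densities as $w_s\rho$ and $w_t\rho$. We use only that both weights are bounded in $C^{r-1}$ and bounded below, so we may assume $n_t\le n_s$. At a cost of $Ce^{-cm}$ in probability, we may treat $\Pi_0,\Pi_1,\Pi_2$ as independent Poisson processes. Until the final paragraph, constants do not depend on $M$.

*Step 1: separation in expectation.* Fix a grid point $y$. Define $\Gamma_y=(G_y,\Omega_y)$ by
$$G_y(z)=T^{-1}(y+z),\qquad\Omega_y(z)=(w_t/w_s)\big(g_t^{-1}(y+z)\big).$$
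Then $p_t(y+\cdot)=\Omega_yG_y^*p_s$. Choose $B_1$ so that $\Gamma_y$ is always a $B_1$-chart. Let $\Gamma_0=(G_0,\Omega_0)\in\mathcal N(B_1)$ approximate it as in (4).

For $\Gamma\in\mathcal N(B_1)\cup\{\Gamma_y\}$, put
$$\tilde\Gamma=\big(g_s^{-1}\circ G,\ \Omega\cdot(w_s\circ g_s^{-1}\circ G)\big).$$
These are $B_2$-charts for a constant $B_2$. Moreover, $\mathrm E\hat a_{v,i}(\Gamma)=F_v(\tilde\Gamma)$ and $\mathrm E\hat b_v=F_v(\tilde\Gamma_y)$.

A change of size $\Delta$ in $G$ changes $w_s\circ g_s^{-1}\circ G$ by at most $C\Delta^{\min(1,r-1)}\le C(N\Delta+N^{1-r})$. Since $N^{1-r}\le CN\varepsilon$, it follows that
$$\theta(\tilde\Gamma,\tilde\Gamma')+N\varepsilon\asymp\theta(\Gamma,\Gamma')+N\varepsilon .$$
Choose $R,L$ by Proposition 2(b) with $B'=B_2$, and fix $\xi$ in the event given there. This event does not depend on the decoders, the weights or $y$.

Put $D_v(\Gamma)=F_v(\tilde\Gamma)-F_v(\tilde\Gamma_y)$. Consider a candidate with $\theta:=\theta(\Gamma,\Gamma_0)\ge MN\varepsilon$. For large $M$, Proposition 2 gives
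$$|D_v(\Gamma_0)|\le CN^{-\alpha}\theta/M,\qquad|D_v(\Gamma)|\le CN^{-\alpha}\theta,\qquad\|D(\Gamma)-D(\Gamma_0)\|_2\ge c\sqrt KN^{-\alpha}\theta .$$
The term $\sum_v\operatorname{Var}(\hat b_v)$ in $\mathrm E\mathcal L_y(\Gamma)$ does not depend on $\Gamma$. Hence, for large $M$,
$$\mathrm E\{\mathcal L_y(\Gamma)-\mathcal L_y(\Gamma_0)\}=\|D(\Gamma)\|_2^2-\|D(\Gamma_0)\|_2^2\ge\tau:=cKN^{-2\alpha}\theta^2.\tag{14}$$

*Step 2: moments of the fluctuations.* Let $e_i$, $e_i^0$ and $e_0$ be the centered versions of $\hat a_{v,i}(\Gamma)$, $\hat a_{v,i}(\Gamma_0)$ and $\hat b_v$. The centered $v$-th term of $\mathcal L_y(\Gamma)-\mathcal L_y(\Gamma_0)$ is
$$\begin{aligned}\Xi_v={}&D_v(\Gamma)(e_1+e_2-2e_0)-D_v(\Gamma_0)(e_1^0+e_2^0-2e_0)\\&+(e_1-e_1^0)(e_2-e_0)+(e_1^0-e_0)(e_2-e_2^0).\end{aligned}$$
In each product on the second line, the two factors are independent.

Let $\Pi$ be a Poisson process of intensity $\nu p$, with $p\le C$. Suppose $|f|\le aN^d$ and the support of $f$ has volume at most $CN^{-d}$. The $k$-th cumulant of $\nu^{-1}\sum_{x\in\Pi}f(x)$ is $\nu^{1-k}\int f^kp$. With $u=(N^d/\nu)^{1/2}$, the centered sum therefore has $L^2$-norm at most $Cau$. For even $q$, its $L^q$-norm is at most $C_qau(1+u)$.

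This applies to $e_i,e_i^0,e_0$ with $a=C$. It applies to $e_i-e_i^0$ with $a=C\theta$. Indeed, the function $(\chi_v\Omega)\circ G^{-1}$, extended by zero, is $CN^{d+1}$-Lipschitz. It therefore differs from $(\chi_v\Omega_0)\circ G_0^{-1}$ by at most $C\theta N^d$.

Put $u_m=(N^d/m)^{1/2}$, $u_n=(N^d/n)^{1/2}\le u_m$ and $\sigma=\theta u_m(N^{-\alpha}+u_n)$. We obtain
$$\|\Xi_v\|_{L^2}\le C\sigma,\qquad\|\Xi_v\|_{L^q}\le C_q\sigma(1+u_m)(1+u_n).$$
Since $N_\star/(4M)\le N\le N_\star$, Lemma 1 gives
$$\frac{\tau^2}{K\sigma^2}\ge c\,mh^d\theta^2N^{-2\alpha}\min(1,nN^{-2\alpha-d})\ge cM^2\mathcal I(N)\log m\ge cM^{2\min(\alpha,1)}\log m.\tag{15}$$
In particular, $\sigma\le\tau/\sqrt K$, which implies $u_m(N^{-\alpha}+u_n)\le C\sqrt KN^{-2\alpha}$. Thus $(1+u_m)(1+u_n)\le1+C\sqrt KN^{-\alpha}$, and by (6),
$$\|\Xi_v\|_{L^q}/\tau\le C_q(K^{-1/2}+N^{-\alpha})\le C_qm^{-c_1},\tag{16}$$
where $c_1>0$ does not depend on $q$.

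*Step 3: concentration.* If $v$ has window $W$, then $\Xi_v$ depends only on $\Pi_0$ in $y+W$ and on $\Pi_1,\Pi_2$ in $G(W)\cup G_0(W)$. Each such set meets at most $C$ others. The $\Xi_v$ can therefore be split into $C$ classes, each consisting of independent variables. Applying Lemma 2 to each class, with (14)–(16), gives
$$P\{\mathcal L_y(\Gamma)\le\mathcal L_y(\Gamma_0)\}\le C_qKm^{-c_1q}+C\exp\big(-c_qM^{2\min(\alpha,1)}\log m\big).$$
Both $K$ and the number of pairs $(y,\Gamma)$ are at most $m^C$. Choose first $q$ and then $M$ large. With probability at least $1-m^{-r}$, every minimizer is then at $\theta$-distance less than $MN\varepsilon\le1/2$ from the corresponding $\Gamma_0$.

On this event, $|\hat G_y(0)-T^{-1}(y)|\le C\varepsilon$ at all grid points. For any $x$, the grid point $y$ nearest to $T(x)$ has $|\hat G_y(0)-x|\le C\varepsilon$. Hence $|T^{-1}(\hat T(x))-x|\le C\varepsilon$. Since $T$ is Lipschitz, $|\hat T(x)-T(x)|\le C\varepsilon$. ∎

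**Proof of Theorem 1.** The upper bound follows from Theorem 2 and (6), because the loss is bounded.

For the lower bound, take $\rho_0\equiv w\equiv1$. Choose $H\asymp h^{-d}$ disjoint balls of radius $h$, with centers $u_1,\dots,u_H$. Then $\log H\ge c\log m$. Let $\phi_i$ be the map from Proposition 3 for the $i$-th ball. Under hypothesis $i$, the decoder of the larger sample is the identity, and the other decoder is $\phi_i^{-1}$. Thus $T$ is $\phi_i$ or its inverse. It moves $u_i$ by at least $\delta\varepsilon/2$ and fixes the other centers.

If $\|\hat T-T\|_\infty<\delta\varepsilon/4$, then $i$ is the unique maximizer of $k\mapsto|\hat T(u_k)-u_k|$. After averaging over $\xi$, the law of the data under each hypothesis has divergence at most $C\delta^\gamma\log m$ from one common law. By Fano's inequality, every rule for identifying $i$ has average error probability at least
$$1-\frac{C\delta^\gamma\log m+\log2}{\log H},$$
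which is at least $1/2$ for a small fixed $\delta$. The inner supremum in (2) allows the decoders to depend on $\xi$. Therefore $\mathcal R\ge\delta\varepsilon/8$. ∎

**Proof of Proposition 1.** On a small closed ball, Lemma 4 gives a $C^{\alpha+1}$ diffeomorphism $\Phi$ with $\det D\Phi$ proportional to $\rho$. Let $V_\tau$ be the flow of a nonzero smooth divergence-free field supported inside the ball. Extend $\phi_\tau=\Phi^{-1}\circ V_\tau\circ\Phi$ by the identity outside the ball.

These maps preserve $\rho$, and they differ from the identity for small $\tau\ne0$. They are bounded in $C^{\alpha+1}$ for $|\tau|\le1$ and converge uniformly to the identity as $\tau\to0$. By interpolation, they converge in $C^r$ for every $r<\alpha+1$. Since $\phi_\tau^{-1}=\phi_{-\tau}$, both claims follow. ∎

**Proof of Theorem 3.** For the lower bound, compose the decoders in the proof of Theorem 1 with fixed smooth embeddings $\mathbb T\to\mathbb R^{D_j}$. Projecting an estimator onto the known target image gives an estimator on $\mathbb T$, at the cost of a constant factor.

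For the upper bound, we first construct coarse encoders. Given $g_0\in\mathcal E_j$, extend $g_0^{-1}$ to a $C^1$ map on a neighborhood of $g_0(\mathbb T)$ and smooth it. This gives a smooth $\mathbb T$-valued map $e$ for which $e\circ g_0$ is a diffeomorphism.

We claim there is $\delta_0>0$ with the following property. If the image of $g\in\mathcal E_j$ is within Hausdorff distance $3\delta_0$ of $g_0(\mathbb T)$, then $e\circ g$ is a diffeomorphism, and it and its inverse are uniformly bounded in $C^r$.

Otherwise, take a sequence of counterexamples with Hausdorff distances tending to zero and no uniform bound along any subsequence. Since $r>1$, the class $\mathcal E_j$ is compact in $C^1$. So a subsequence converges to some $g_\infty\in\mathcal E_j$ with the same image as $g_0$. Then
$$e\circ g_\infty=(e\circ g_0)\circ(g_0^{-1}\circ g_\infty)$$
is a diffeomorphism. Diffeomorphisms form an open set in $C^1$, and the inverse function theorem gives uniform $C^r$ bounds along the subsequence. This contradiction proves the claim.

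By compactness, there are finitely many triples $(g_k,e_k,\delta_k)$ such that every image is within $\delta_k$ of some $g_k(\mathbb T)$. With probability at least $1-Ce^{-cm}$, the first half of sample $j$ is within $\min_k\delta_k$ of $g_j(\mathbb T)$. Select a $k$ for which this half-sample is within $2\delta_k$ of $g_k(\mathbb T)$. We obtain encoders $e_s,e_t$ such that both $e_j\circ g_j$ belong to $\mathcal G$ with a larger fixed radius.

Apply Theorem 2 to the encoded second halves. This gives $\hat T_0$ within $C\varepsilon$ of $(e_t\circ g_t)\circ(e_s\circ g_s)^{-1}$.

It remains to estimate $H=g_t\circ(e_t\circ g_t)^{-1}$. This map lies in a known $C^r$ ball and satisfies $H(e_t(X_t^i))=X_t^i$. Let $\hat H$ be any member of the ball satisfying these equations on the second half of the target sample. With probability at least $1-m^{-r}$, the encoded points are $\ell$-dense in $\mathbb T$, where $\ell=C\bar m^{-1/d}$.

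On a ball of radius $C'\ell$, the Taylor polynomial of $\hat H-H$ is $O(\ell^r)$ at these points. For large $C'$, Markov's inequality for polynomials extends this bound to the whole ball. Hence $\|\hat H-H\|_\infty\le C\bar m^{-r/d}\le C\varepsilon$. The estimator $\hat T=\hat H\circ\hat T_0\circ e_s$, set to zero if any step is undefined, has risk at most $C\varepsilon$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.** By Pinsker's inequality, it suffices to prove the upper bound for $\mathcal K^{1/2}$ and the lower bound for TV.

*Upper bound.* Given $\nu$ observations from a bounded density $p$, let $\hat f$ minimize $\|f\|_2^2-2\nu^{-1}\sum_if(X^i)$ over a finite, uniformly bounded class $\mathcal F$. Bernstein's inequality and a union bound give the standard oracle inequality
$$\mathrm E\|\hat f-p\|_2^2\le C\Big\{\min_{f\in\mathcal F}\|f-p\|_2^2+\frac{\log(2|\mathcal F|)}\nu\Big\}.\tag{17}$$
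All our candidates are bounded above and below. So $\hat p=\hat f/\int\hat f$ satisfies $\mathcal K(p,\hat p)\le C\|\hat f-p\|_2^2$.

A $C^a$ ball has sup-norm entropy $O(u^{-d/a})$ at radius $u$ (Kolmogorov and Tikhomirov, 1961). Applying (17) to a net of the densities in such a ball that are bounded below gives the rate $\nu^{-a/(2a+d)}$.

The density $p_t$ is bounded in $C^{\min(\alpha,r-1)}$. If $r\le\alpha+1$ or $n_s\le n_t$, the target sample alone therefore attains the claimed rate.

Otherwise, use the source sample to obtain $\hat p_s$, bounded below and bounded in $C^\alpha$, with $\mathrm E\|\hat p_s-p_s\|_2^2\le Cn_s^{-2\alpha/(2\alpha+d)}$. We have $p_t=V\cdot(p_s\circ S)$, where $S=T^{-1}$ lies in a $C^r$ ball of diffeomorphisms and $V$ lies in a $C^{r-1}$ ball and is bounded below. Hence the class $\{V\cdot(\hat p_s\circ S)\}$, over all such $V$ and $S$, contains a function within $C\|\hat p_s-p_s\|_2$ of $p_t$. Moreover,
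$$\|V\cdot(\hat p_s\circ S)-V'\cdot(\hat p_s\circ S')\|_\infty\le C\big(\|V-V'\|_\infty+\|S-S'\|_\infty^{\min(\alpha,1)}\big).$$
The entropy of this class is therefore $O(u^{-d/(r-1)}+u^{-d/(r\min(\alpha,1))})=O(u^{-d/\beta})$. Apply (17) to the target sample and a net of radius $u=n_t^{-\beta/(2\beta+d)}$.

*Lower bound.* Take $w\equiv1$, $g_s=\mathrm{id}$ and a small constant $\delta$. In this proof, $h$ is the reciprocal of a large integer. Put $\psi_\tau(y)=\sum_k\tau_k\psi(y/h-k)$ for $\tau\in\{0,1\}^{h^{-d}}$.

We use Assouad's lemma (Tsybakov, 2009) in the following form. Suppose densities indexed by $\tau$ are bounded below, and their restriction to the $k$-th cube depends only on $\tau_k$. Suppose changing $\tau_k$ changes the density by at most $Ch^a$ in sup-norm and by at least $ch^{a+d}$ in $L^1$. With $\nu$ observations, neighboring hypotheses have divergence at most $C\nu h^{2a+d}$. Choosing $h$ to make this a small constant gives a minimax TV risk of at least $c\nu^{-a/(2a+d)}$.

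The choice $g_t=\mathrm{id}$ and $\rho=1+\delta h^\alpha\psi_\tau$ gives the first term, with $\nu=n_s+n_t$.

For the second term, fix $\rho$ and define
$$g_t^{-1}(y)=y+\delta h^r\psi_\tau(y)\,(1,0,\dots,0).$$
This map belongs to $\mathcal G$ and preserves each cube. The source sample carries no information about $\tau$.

If $\beta=r-1$, take $\rho\equiv1$. Changing $\tau_k$ changes $p_t$ by $\pm\delta h^{r-1}(\partial_1\psi)(y/h-k)$, as required.

If $\beta=r\alpha<r-1$, take $\rho(u)=1+\delta F^{-\alpha}\sin(2\pi Fu_1)$ with $F=\lceil h^{-r}\rceil$. Up to sign, the change on the $k$-th cube is
$$\delta F^{-\alpha}\big\{\sin(2\pi Fy_1+b(y))-\sin(2\pi Fy_1)\big\}+O(h^{r-1}),\qquad b(y)=2\pi\delta Fh^r\psi(y/h-k).$$
Its sup-norm is $O(h^\beta)$. We have $|\sin(x+b)-\sin x|\ge|b||\cos x|-b^2/2$, and $Fh\to\infty$ as $h\to0$. So the term in braces has $L^1$-norm at least $(c\delta-C\delta^2)h^d$. Since $h^{r-1}=o(h^\beta)$, the whole change has $L^1$-norm at least $ch^{\beta+d}$. Assouad's lemma gives the second term. ∎

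### A.4 Auxiliary lemmas

**Lemma 2 (Fuk–Nagaev inequality; Nagaev, 1979).** *For independent centered variables $Y_i$, $q\ge2$ and $x>0$,*
$$P\Big(\sum_iY_i\ge x\Big)\le C_qx^{-q}\sum_i\mathrm E|Y_i|^q+\exp\Big(-\frac{c_qx^2}{\sum_i\mathrm EY_i^2}\Big),$$
*where $c_q,C_q>0$ depend only on $q$.*

**Lemma 3 (Prékopa, 1973; Brascamp and Lieb, 1976).** *(a) Integrating out some variables of a log-concave function gives a log-concave function.*

*(b) Let $Q$ be a law on a Euclidean space whose density is $e^{-|x|^2/2}$ times a log-concave function. Then $\operatorname{Cov}(Q)\preceq I$. Consequently, every law $P$ with a finite mean satisfies $|\mathrm E_Px-\mathrm E_Qx|^2\le2\mathcal K(P,Q)$.*

For the last assertion, apply the covariance bound to the exponential tilts of $Q$. This gives $\log\mathrm E_Q\exp\{a\cdot(x-\mathrm E_Qx)\}\le|a|^2/2$. The variational formula for $\mathcal K$ then gives $a\cdot(\mathrm E_Px-\mathrm E_Qx)\le\mathcal K(P,Q)+|a|^2/2$. Optimize over $a$.

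**Lemma 4 (Dacorogna and Moser, 1990).** *Let $\alpha>0$ be a non-integer, and let $f\in C^\alpha$ be positive on a closed ball, with average one. There is a diffeomorphism $\Phi$ of the ball with $\Phi,\Phi^{-1}\in C^{\alpha+1}$ and $\det D\Phi=f$.*
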